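\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ints}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{Running Time versus Code Length for Kernel Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

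\begin{document}
\maketitle

\begin{abstract}
This paper asks how much of the compression achieved by the best Kernel Autoencoder (KAE) is within reach of a learner with limited time. The data follow an arbitrary distribution on the unit ball of a Hilbert space. The learner may return any encoding/decoding pair, and must match the risk of the best KAE with a $p$-dimensional bottleneck up to a fixed additive error.

For Gaussian kernel decoders of norm $t$, Kernel PCA needs of the order of $t^2$ components in the worst case. We show that, for any fixed $\delta>0$, a semidefinite program succeeds in polynomial time with $t^{4/3+\delta}\poly(p)$ bits. It needs only $t^{1+\delta}\poly(p)$ bits if the decoder is bounded by a constant on a convex set containing the codes. The exponent $1$ cannot then be lowered at polynomial cost. This holds unconditionally for statistical query learners competing with 2-layer KAEs, and for all learners competing with 3-layer KAEs if random noisy XOR is hard.

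For polynomial decoders of even degree $D\ge4$, bounded in the same way, we obtain a whole trade-off. For $0\le\kappa<1$, time $\exp(O(p^\kappa\log p))$ yields codes of $O(p^{\kappa+(1-\kappa)D/2+\delta})$ bits, and no statistical query learner with this budget has a smaller exponent.
\end{abstract}

\section{INTRODUCTION}

The reason to learn a nonlinear representation is that it can be much shorter than a linear one. The price is computational. The best linear autoencoder is given by a singular value decomposition \citep{bk}, whereas nonlinear ones are trained by local search on a non-convex criterion.

The Kernel Autoencoder (KAE) of \citet{lcd} is a natural model in which to measure this price. Its layers belong to vector-valued Reproducing Kernel Hilbert Spaces (vv-RKHSs), so each of them could be fitted by ridge regression if the latent codes were observed. It also applies to any data described by a Gram matrix. Its authors bound the excess risk of a global empirical minimizer, relate the linear case to Kernel PCA \citep[KPCA,][]{ssm}, and report gains over KPCA with Gaussian kernels. But they also show that the criterion is not convex, and their algorithm has no guarantee. This leaves a basic question open: \emph{when a good KAE exists, can an efficient learner compress the data better than KPCA, and by how much?}

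We answer it without distributional assumptions. Suppose that the last layer of the KAE has norm $t$ in the Gaussian vv-RKHS, and is bounded by a constant on a convex set containing the codes. Up to factors polynomial in the bottleneck dimension $p$, KPCA needs $t^2$ components, while $t^{1+\delta}$ bits suffice in polynomial time. Under a standard hardness assumption, $t^{1-\delta}$ bits do not. Without boundedness we still obtain $t^{4/3+\delta}$. For bounded polynomial decoders of even degree, we follow the code length as the running time grows from polynomial to exponential, and match it with a statistical query lower bound. Our learner is \emph{improper}: it competes with KAEs, but its encoder and decoder are convex programs.

The main new ingredient is a structure theorem for the Gaussian vv-RKHS. Under any law of the code, a bounded decoder of norm $t$ is close to a bilinear function of two feature vectors, whose variance on each side is about $t$ instead of $t^2$. The proof writes the Gaussian kernel as a high power of a wider one, and moves the factors from one side to the other one at a time.

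The closest work is that of \citet{hm}. They introduced improper, distribution-free learning of codes, and we borrow their scheme of projecting on a convex relaxation before taking random measurements. Their results concern dictionaries, and eigenvector decoders under a realizability assumption; they do not cover RKHS decoders. \citet{sc} learn linear images of the nuclear norm ball using operator scaling, with local guarantees under isometry assumptions. \citet{cllz} and \citet{mendes} analyze specific generative models. The exponents that we obtain for polynomial decoders are known from the refutation of random constraints and from tensor problems \citep{aow,bm,rrs,wem}, where the polynomial map is given and is typically random or highly symmetric. Here the decoder and the law of the codes are both unknown and arbitrary. The symmetric tensor powers used for that case come from this literature \citep{rrs,hastings}.

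Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:theory} states the upper bounds, the lower bounds and the structure theorem. The algorithm is described in Section~\ref{sec:algo}, and Section~\ref{sec:conclusion} lists what remains open. Proofs are gathered in the Appendix.

\section{COMPETING WITH A KERNEL AUTOENCODER}\label{sec:problem}

Throughout, $X$ is a random vector in a separable Hilbert space $\X$, with $\|X\|\le1$. We write $\ints n=\{1,\dots,n\}$. The Hilbert--Schmidt and operator norms are $\|\cdot\|_\HS$ and $\|\cdot\|_\op$. The second moment operator of a random vector $u$ is $C_u=\E[u\otimes u]$. If $T$ is defined on a tensor product, $T(a\otimes\cdot)$ is the operator $b\mapsto T(a\otimes b)$.

\subsection{Background on vv-RKHSs}

Let $k(y,y')=\langle\Phi(y),\Phi(y')\rangle$ be a scalar kernel. The vv-RKHS of the kernel $k\cdot\mathrm{Id}$ consists of the maps $g=W\Phi$ with $W$ Hilbert--Schmidt. Its norm is $\|g\|=\|W\|_\HS$, where $W$ is chosen to vanish on the orthogonal complement of the vectors $\Phi(y)$. A KAE is a composition $f_L\circ\dots\circ f_1$ of such maps from $\X$ to $\X$. We call $g=f_L$ its decoder, and $f=f_{L-1}\circ\dots\circ f_1:\X\to\R^p$ its encoder. It is \emph{Gaussian} if all layers use $k(y,y')=e^{-\|y-y'\|^2/2}$.

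\subsection{The Benchmark}

We consider two classes of pairs $(g,\Y)$. In both, $\Y\subset\R^p$ is nonempty, closed and convex, and $g:\R^p\to\X$ satisfies $\sup_{y\in\Y}\|g(y)\|\le M$, with $M\ge1$.
\begin{itemize}
\item In $\Gc(p,t,M)$, where $M\le t$, the map $g$ has norm at most $t$ in the Gaussian vv-RKHS.
\item In $\Pc(p,D,M)$, the map $g$ is a polynomial of degree at most $D$, that is, an element of the vv-RKHS of $(1+\langle y,y'\rangle)^D$.
\end{itemize}
Since $\|g(y)\|\le\|g\|$ for the Gaussian kernel, $\Gc(p,t,t)$ carries no constraint besides the norm. The generalization bound of \citet{lcd} assumes boundedness with $\Y=\R^p$. For either class $\mathcal D$, set
\[
\risk^*(\mathcal D)=\inf_{(g,\Y)\in\mathcal D}\ \inf_{f:\X\to\Y}\ \E\|X-g(f(X))\|^2 ,
\]
where $f$ ranges over all measurable maps. This benchmark covers encoders of any depth and any norm. It does not depend on the bandwidth of the decoder, which a rescaling of $f$ absorbs.

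\subsection{Learners}

A learner receives independent copies of $X$. It returns maps $\mathrm{Enc}:\X\to\{0,1\}^m$ and $\mathrm{Dec}:\{0,1\}^m\to\X$. Its \emph{code length} is $m$. Its \emph{risk} is $\E\|X-\mathrm{Dec}(\mathrm{Enc}(X))\|^2$, averaged also over the sample and the internal randomness. Its running time includes the evaluation of both maps.

Our learner accesses the data only through inner products, each counted as one operation, and decodes to linear combinations of sample points. So $\X$ may itself be a RKHS, as in the K$^2$AE of \citet{lcd}.

A \emph{statistical query} (SQ) learner of cost $\tau$ sees no sample \citep{kearns,fgrvx}. It adaptively chooses at most $\tau$ functions $\varphi:\X\to[-1,1]$, and receives each $\E\varphi(X)$ with an adversarial error of at most $1/\tau$. Its computations are not restricted.

\subsection{The KPCA Baseline}

\begin{proposition}\label{prop:kpca}
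Projecting on the $m$ leading eigenvectors of $C_X$ has risk at most $\risk^*(\Gc(p,t,t))+2t/\sqrt m$. Conversely, let $\eta\in(0,1)$, $2\le D\le p$ and $t^2=ep^D$. There is a distribution on which a 2-layer Gaussian KAE with decoder in $\Gc(p,t,2)$ has risk $\eta$, while every reconstruction within an $m$-dimensional subspace has risk at least $(1-\eta)\big(1-m/\binom pD\big)$.
\end{proposition}

For fixed $D$, the number $\binom pD$ is of order $t^2$. As $D$ is arbitrary, KPCA admits no bound of the form $t^\alpha\poly(p)$ with $\alpha<2$.

\section{THEORETICAL ANALYSIS}\label{sec:theory}

\subsection{Upper Bounds}

\begin{theorem}[Gaussian decoders]\label{thm:gauss}
For every $\delta\in(0,1)$ there are a constant $C$ and a learner with the following property. Given $p,t,M$ and $\varepsilon\in(0,1)$, it runs in time $(2pt/\varepsilon)^C$. For every law of $X$, its risk is at most $\risk^*(\Gc(p,t,M))+\varepsilon$, and its code length satisfies
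\[
m\le \frac{C\,(t/\varepsilon)^\delta}{\varepsilon^4}\,\min\big\{p^5Mt,\ p^Ct^{4/3}\big\}.
\]
\end{theorem}

\begin{theorem}[Polynomial decoders]\label{thm:poly}
For every even $D\ge2$ and $\delta\in(0,1)$ there are a constant $C$ and a learner with the following property. Given $p,M$, $\varepsilon\in(0,1)$ and $\kappa\in[0,1]$, it runs in time $(2pM/\varepsilon)^{Cp^\kappa}$. For every law of $X$, its risk is at most $\risk^*(\Pc(p,D,M))+\varepsilon$, and its code length satisfies
\[
m\le C\,(M/\varepsilon)^C\,p^{\kappa+(1-\kappa)D/2+\delta}.
\]
\end{theorem}

Neither bound involves the dimension of $\X$, and the optimal risk need not be small. As $\kappa$ goes from $0$ to $1$, the exponent in Theorem~\ref{thm:poly} decreases from $D/2$ to $1$, which is that of the bottleneck itself. Both theorems are proved in Appendix~\ref{app:upper}.

\subsection{Lower Bounds}

One of our lower bounds uses the following assumption, which goes back to \citet{feige} and \citet{alekhnovich}. Sum-of-squares lower bounds support it \citep{kmow}.

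\begin{assumption}[Random noisy XOR]\label{hyp:xor}
Fix an integer $\nu\ge3$, $\beta>0$ and $\eta\in(0,1/2)$. Draw $\sigma\in\{\pm1\}^n$ and at most $n^{\nu/2-\beta}$ tuples in $\ints n^\nu$, uniformly and independently. Label each tuple $(i_1,\dots,i_\nu)$ by $\sigma_{i_1}\cdots\sigma_{i_\nu}$, flipped independently with probability $\eta$. Given the tuples, every randomized polynomial time algorithm distinguishes these labels from uniform ones with advantage $o(1)$ as $n\to\infty$.
\end{assumption}

Fix a rational $\eta\in(0,1/20)$. Call a law on the unit sphere of $\R^{d_0}$ an \emph{$L$-layer source with parameters $(p,s,t)$} if some $L$-layer Gaussian KAE has risk at most $9\eta$, has a decoder $(g,\Y)\in\Gc(p,t,2)$ with codes in $\Y$, and has all its other layers of norm at most $s$.

\begin{theorem}[Gaussian decoders]\label{thm:hard}
Fix $\alpha\in[0,1)$ and $C\ge1$. Consider a learner that knows $(d_0,p,s,t)$ and has code length at most $t^\alpha(ps)^C$. Let $\tau=(d_0pst)^C$.
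\begin{enumerate}
\item[(i)] If it is an SQ learner of cost $\tau$, its risk is at least $1-2\eta$ on some 2-layer source.
\item[(ii)] If it is a randomized algorithm running in time $\tau$ and Assumption~\ref{hyp:xor} holds, its risk is at least $1-2\eta$ on some 3-layer source.
\end{enumerate}
Such sources exist for all large enough $p$.
\end{theorem}

Returning $0$ has risk $1$, so the learner achieves almost nothing. The obstacle is not the evaluation of the encoder, which is an explicit map of small norm. Nor is it the sample size. The hard KAEs have descriptions of polynomial length, so exhaustive search finds a good $p$-bit code from polynomially many samples.

\begin{theorem}[Polynomial decoders]\label{thm:hardpoly}
Fix an even $D\ge4$, $\kappa\in[0,1)$ and $\delta\in(0,1)$, and let $p$ be large enough. For every SQ learner of cost $\exp(p^{\kappa+\delta/(2D)})$ and code length at most $p^{\kappa+(1-\kappa)D/2-\delta}$, there is a distribution with $\risk^*(\Pc(p,D,1))\le4\eta$ on which its risk is at least $1-\eta$.
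\end{theorem}

The proofs are in Appendix~\ref{app:lower}.

\subsection{A Structure Theorem}

The upper bounds rest on the following notion.

\begin{definition}\label{def:bil}
Let $v,\Lambda\ge1$. A random vector $G\in\R^d$ is \emph{$(v,\Lambda)$-bilinear} if $G=T(a\otimes b)$, where $a,b$ are possibly dependent random vectors in the unit balls of separable Hilbert spaces, and $T$ is a deterministic operator with
\[
\E\|T(a\otimes\cdot)\|_\HS^2\le v,\qquad \E\|T(\cdot\otimes b)\|_\HS^2\le v,\qquad \|T\|_\HS^2\le\Lambda v .
\]
\end{definition}

We call the first two quantities the \emph{variances}. The code length will be governed by $v$, and the running time by $\Lambda$. For a Gaussian decoder, the obvious choice $a=\Phi(Y)$, $b=1$ gives $v=t^2$, which is the KPCA rate. One can do much better.

\begin{theorem}\label{thm:structure}
Let $\eta\in(0,1/10]$, let $g$ take its values in $\R^d$, and let $Y$ be any random element of $\Y$. In (a) and (b), suppose that $(g,\Y)\in\Gc(p,t,M)$ and set $\Gamma=t/\eta$.
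\begin{enumerate}
\item[(a)] There is a $(v,\Lambda)$-bilinear $G$ such that $\|G-g(Y)\|\le\eta$ whenever $\|g(Y)\|\le2$, with
\[v=O(p^4Mt\log^4\Gamma),\qquad \Lambda=O(p^2\Gamma^4).\]
\item[(b)] For every integer $q\ge2$, the same holds with
\[v=O\big((p+1)^{6q}\,t^{4/3}\,\Gamma^{3/q}\log^3\Gamma\big),\qquad \Lambda=O(\Gamma^5).\]
\item[(c)] Let $(g,\Y)\in\Pc(p,D,M)$ with $D=2H$, and let $\kappa\in[0,1]$. There is a $(v,\Lambda)$-bilinear $G$, equal to $g(Y)$ with probability at least $1-2\eta$, with
\[v=O_D\big(M^2\eta^{-H}p^{(1-\kappa)H}\big),\qquad \Lambda=\big((p+2)/\eta\big)^{D\lceil p^\kappa\rceil}.\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:structure}. The representation depends on $g$ and on the law of $Y$, both unknown. The algorithm uses only its existence.

\section{THE ALGORITHM}\label{sec:algo}

\subsection{A Convex Family of Convex Sets}

Let $\gamma$ be a standard Gaussian vector in $\R^d$. Let $\mathbf h(\xi)\in\R^N$ list the orthonormal Hermite polynomials of degree at most $q$ in $\xi\in\R^d$, so that $N\le(d+1)^q$. For an $N\times N$ matrix $B\succeq0$, define
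\[
\Cc_B=\big\{x\in\R^d:\ \xi\mapsto\mathbf h(\xi)^\top B\,\mathbf h(\xi)-\langle x,\xi\rangle\text{ is a sum of squares of polynomials}\big\}.
\]
This set is convex and compact, and contains $0$. Its Gaussian width satisfies
\begin{equation}\label{eq:width}
\E\sup_{x\in\Cc_B}\langle x,\gamma\rangle\le\E\,\mathbf h(\gamma)^\top B\,\mathbf h(\gamma)=\Tr B .
\end{equation}
Moreover, $x\in\Cc_B$ is a semidefinite constraint \emph{jointly} in $(x,B)$. This is what removes the non-convexity of fitting the codes and the decoder together. The family is also rich enough to capture bilinear vectors.

\begin{proposition}\label{prop:cert}
Let $G$ be $(v,\Lambda)$-bilinear, $q\ge1$ and $\eta\in(0,1)$. There is $B\succeq0$ with $\mathbb P(G\notin\Cc_B)\le\eta$ and
\begin{equation}\label{eq:w}
\Tr B\le w:=\frac8\eta\sqrt{q\,v\,\Lambda^{1/q}} .
\end{equation}
\end{proposition}

\subsection{Training, Encoding and Decoding}

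The parameters are $\eta\in(0,1)$, $t\ge1$, an integer $q$, and $w\ge8$.
\begin{enumerate}
\item \emph{Linear step.} Let $\Pi$ be the orthogonal projection on the span of $n_0=\lceil(t/\eta)^4\rceil$ sample points. Identify this span with $\R^d$ by Gram--Schmidt.
\item \emph{Training.} Let $\mathcal B=\{B\succeq I/N:\Tr B\le w+1\}$. Draw $n_1=\lceil N^2\eta^{-2}\log(3N(w+1)/\eta)\rceil$ new points $x_i$, and solve
\[
\min\ \frac1{n_1}\sum_{i=1}^{n_1}\|\Pi x_i-\bar x_i\|^2\quad\text{over }B\in\mathcal B,\ \bar x_i\in\Cc_B,\ \|\bar x_i\|\le1 .
\]
For the solution $\hat B$, let $\Cc$ be the intersection of $\Cc_{\hat B}$ with the unit ball. Set $m_0=\lceil w^2/\eta^2\rceil$. Draw an $m_0\times d$ matrix $\Omega$ with independent uniform entries in $\{\pm m_0^{-1/2}\}$.
\item \emph{Encoding.} Given $x$, find the point $\bar x\in\Cc$ closest to $\Pi x$. Output the index of the point $c$ closest to $\Omega\bar x$ in the grid $(\eta m_0^{-1/2}\mathbb Z\cap[-2,2])^{m_0}$.
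\item \emph{Decoding.} Given $c$, output a point $\hat x\in\Cc$ that minimizes $\|\Omega\hat x-c\|$.
\end{enumerate}
Each convex program is solved up to an additive error $\eta$.

\begin{proposition}\label{prop:algo}
This learner runs in time polynomial in $(2t/\eta)^q$ and $w$, with code length $O(w^2\eta^{-2}\log(w/\eta))$. Conditionally on $\Pi$, its risk is at most
\[
\inf_{B\succeq0,\ \Tr B\le w}\E\,\dist(X,\Cc_B)^2+O(\eta).
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:algo}.

\section{CONCLUSION}\label{sec:conclusion}

A polynomial time learner can match the risk of any Gaussian KAE with codes whose dependence on the decoder norm is polynomially better than that of KPCA. For decoders bounded on the convex hull of the codes, the best exponent is $1$ under the XOR assumption. For bounded polynomial decoders of even degree, extra time shortens the codes at a rate that SQ learners cannot improve.

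The running times are polynomials of high degree, and we make no practical claim. Three questions remain open. Without boundedness, we only locate the exponent in $[1,4/3]$. Our hard decoders are bounded on a cube and not on all of $\R^p$, so globally bounded decoders might be easier. Finally, we do not know the trade-off beyond polynomial time for Gaussian decoders.

\appendix
\section{TECHNICAL PROOFS}

\subsection{Preliminaries}

We use three published inequalities.
\begin{itemize}
\item \emph{Khintchine} \citep{buchholz}. For self-adjoint Hilbert--Schmidt operators $A_i$ and independent standard Gaussians $\gamma_i$, one has $\E\Tr(\sum_i\gamma_iA_i)^{2q}\le(2q-1)!!\,\Tr(\sum_iA_i^2)^q$.
\item \emph{Markov} \citep{wilhelmsen}. On a convex body of minimal width $\omega$, a real polynomial $Q$ of degree at most $D_0$ satisfies $\sup\|\nabla Q\|\le(4D_0^2/\omega)\sup|Q|$.
\item \emph{Matrix deviation} \citep[Theorem 9.1.1]{vershynin}. For $\Omega$ as in Section~\ref{sec:algo} and a bounded $S\subset\R^d$, one has $\E\sup_{x\in S}\big|\|\Omega x\|-\|x\|\big|\le O(m_0^{-1/2})\,\E\sup_{x\in S}|\langle\gamma,x\rangle|$.
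\end{itemize}

\begin{lemma}\label{lem:cov}
Let $e,u$ be square integrable random vectors, possibly dependent. Then $\|\E[e\otimes u]\|^2\le\|C_e\|_\op\,\E\|u\|^2$. If $\|u\|\le1$, then $\|C_{e\otimes u}\|_\op\le\|C_e\|_\op$.
\end{lemma}
\begin{proof}
We have $\|C_e\|_\op=\sup\|\E[\theta e]\|^2$, the supremum being over scalar random variables with $\E\theta^2\le1$. Applying this to each coordinate of $u$ and summing gives the first claim. Applying the first claim to $\theta u$ gives the second.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $G_0=Wu\in\X$, where $u$ is random, $\|u\|\le1$ and $\|W\|_\HS\le t$. For every orthogonal projection $\Pi$,
\[
\E\|X-\Pi G_0\|^2\le\E\|X-G_0\|^2+2t\,\|(I-\Pi)C_X(I-\Pi)\|_\op^{1/2}.
\]
For the projection $\Pi$ of the linear step, the last term has expectation at most $2\eta$.
\end{lemma}
\begin{proof}
Pointwise, $\|X-\Pi G_0\|^2\le\|X-G_0\|^2+2\langle(I-\Pi)X,Wu\rangle$. The last inner product has mean $\langle W,\E[(I-\Pi)X\otimes u]\rangle_\HS$, which Lemma~\ref{lem:cov} bounds. If $\hat C$ is the empirical second moment of the $n_0$ points, then $(I-\Pi)\hat C=0$ and $\E\|C_X-\hat C\|_\HS\le n_0^{-1/2}\le(\eta/t)^2$. Jensen's inequality concludes.
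\end{proof}

\begin{lemma}\label{lem:rules}
(i) A sum of $n$ vectors, each $(v,\Lambda)$-bilinear, is $(n^2v,n\Lambda)$-bilinear. (ii) If $G$ is $(v,\Lambda)$-bilinear conditionally on each of $n$ disjoint events and vanishes elsewhere, then it is $(v,n\Lambda)$-bilinear.
\end{lemma}
\begin{proof}
Let $(T_j,a_j,b_j)$ be the given representations. On the direct sums of their spaces, set $T(a\otimes b)=\sum_jT_j(a^{(j)}\otimes b^{(j)})$, where $a^{(j)}$ is the $j$-th block of $a$. For (i), use $nT$ with $a=n^{-1/2}(a_j)_j$ and $b=n^{-1/2}(b_j)_j$. Each variance is at most $n^2v$, and $\|nT\|_\HS^2\le n^3\Lambda v$. For (ii), use $T$. On the $j$-th event put $a_j,b_j$ in the $j$-th blocks, and set all other blocks to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

\subsubsection{Reduction to a Ball}

We start with (a) and (b). Let $\rho^2=2\log(2\Gamma^2)$ and $\mathcal Z=\{y\in\Y:\eta<\|g(y)\|\le2\}$. Suppose that $y_1,\dots,y_n\in\mathcal Z$ are at mutual distances greater than $\rho$. Their Gram matrix has operator norm at most $1+ne^{-\rho^2/2}$, so
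\[
n\eta^2<\sum_i\|g(y_i)\|^2\le t^2(1+ne^{-\rho^2/2})=t^2+n\eta^2/2 .
\]
Hence $n<2\Gamma^2$. So $\mathcal Z$ splits into at most $2\Gamma^2$ measurable cells, each lying in a ball of radius $\rho$ centered in $\Y$.

Set $G=0$ when $Y\notin\mathcal Z$. By Lemma~\ref{lem:rules}(ii), it is enough to define $G$ conditionally on one cell, at the price of a factor $2\Gamma^2$ in $\Lambda$. Translations preserve the Gaussian RKHS norm, so we center the ball at $0$. From now on, $\|g(Y)\|\le2$, and $Y$ lies in the compact convex set $K=\Y\cap\{\|y\|\le\rho\}$, which contains $0$.

\subsubsection{Splitting the Kernel}

For an integer $\ell\ge2$, define
\[
u_h(y)=\frac{y^{\otimes h}}{\sqrt{\ell^h\,h!}},\qquad U(y)=e^{-\|y\|^2/2\ell}\bigoplus_{h\ge0}u_h(y).
\]
Then $\langle U(y),U(y')\rangle=e^{-\|y-y'\|^2/2\ell}$, so $U^{\otimes\ell}$ is a feature map of the Gaussian kernel. Write $g=WU^{\otimes\ell}$, where $\|W\|_\HS\le t$ and $W$ vanishes on the orthogonal complement of the vectors $U(y)^{\otimes\ell}$.

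Let $y_1,\dots,y_\ell\in\R^p$ have mean $\bar y$, and let $c=\exp(\|\bar y\|^2/2-\sum_i\|y_i\|^2/2\ell)\le1$. The vectors $\bigotimes_iU(y_i)$ and $c\,U(\bar y)^{\otimes\ell}$ have the same inner product with every $U(y)^{\otimes\ell}$. Therefore
\begin{equation}\label{eq:mid}
W\big(U(y_1)\otimes\dots\otimes U(y_\ell)\big)=c\,g(\bar y).
\end{equation}
By convexity, this has norm at most $M$ when all the $y_i$ lie in $K$.

Let $U_j=U(Y)^{\otimes j}$, with $U_0=1$, and fix $r\ge1$. For $j\ge1$, let $\Pi_j$ project on the eigenvectors of $C_{U_j}$ with eigenvalue greater than $1/r$. Let $\Pi_0=1$, and put $e_j=(I-\Pi_j)U_j$. Since $\Tr C_{U_j}=1$,
\begin{equation}\label{eq:proj}
\operatorname{rank}\Pi_j\le r,\qquad \Pi_j\preceq r\,C_{U_j},\qquad \|C_{e_j}\|_\op\le1/r .
\end{equation}
As in the tensor-train decomposition \citep{oseledets}, we compare successive truncations. Let
\[
a_j=(\Pi_{j-1}\otimes I-\Pi_j)U_j=e_j-e_{j-1}\otimes U(Y).
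\]
The first expression shows that $\|a_j\|\le1$, and gives the telescoping sum
\begin{equation}\label{eq:tele}
g(Y)=W\Pi_\ell U_\ell+\sum_{j=1}^\ell W(a_j\otimes U_{\ell-j}).
\end{equation}
The second expression and Lemma~\ref{lem:cov} give $\|C_{a_j}\|_\op\le4/r$. Hence
\begin{equation}\label{eq:right}
\E\|W(a_j\otimes\cdot)\|_\HS^2=\Tr\big(W(C_{a_j}\otimes I)W^*\big)\le4t^2/r .
\end{equation}
This controls one variance. The other will be controlled by the first expression for $a_j$, in which only one factor escapes the projections.

\subsubsection{Proof of (a)}

Take $D_0=\lceil50\rho^2\rceil$, $\ell=12p^2D_0^2$ and $r=t/M$. The next lemma handles the escaping factor.

\begin{lemma}\label{lem:middle}
There are a measurable map $\zeta$ from $K$ to the unit ball of $\ell_2$ and an operator $R$ with $\|R\|_\op^2\le3$, such that $U=R\zeta$ on $K$. Moreover, for every $j\in\ints\ell$ and all $y_i\in K$,
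\[
\Big\|W\Big(\bigotimes_{i<j}U(y_i)\otimes R(\cdot)\otimes\bigotimes_{i>j}U(y_i)\Big)\Big\|_\HS^2\le196M^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a complex neighborhood.} The map $g$ extends to an entire function on $\mathbb C^p$, and its power series gives $\|g(z)\|\le te^{\|\operatorname{Im}z\|^2}$. Fix $x,y\in K$. The function $(\mu,\lambda)\mapsto g(\mu x+\lambda y)$ is bounded by $te^{64\rho^2}$ for $|\mu|,|\lambda|\le4$. By Cauchy's estimates, its Taylor polynomial $Q$ of total degree $D_0$ differs from it by at most $4^{-D_0}te^{64\rho^2}\le1$ for $|\mu|,|\lambda|\le1$.

Thus $\|Q\|\le2M$ on the triangle $\{\mu,\lambda\ge0,\ \mu+\lambda\le1\}$, whose minimal width is $1/\sqrt2$. Apply Markov's inequality repeatedly to the inner product of $Q$ with a unit vector. This gives $\|\partial_\lambda^hQ(1,0)\|\le2M(6D_0^2)^h$. Summing the Taylor series in $\lambda$, we get
\begin{equation}\label{eq:disc}
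\|g(x+\lambda y)\|\le2eM+1\qquad\text{for complex }|\lambda|\le1/(6D_0^2).
\end{equation}

\emph{Step 2: decay in the degree.} Let $W'$ be the operator obtained from $W$ by inserting $U(y_i)$ in every slot $i\ne j$. Let $x=\ell^{-1}\sum_{i\ne j}y_i$, which lies in $K$ because $0\in K$. For $y\in K$, apply \eqref{eq:mid} with $y_j=\ell\lambda y$:
\[
\sum_{h\ge0}(\ell\lambda)^h\,W'u_h(y)=c'\,e^{\lambda\langle x,y\rangle+\lambda^2\|y\|^2/2}\,g(x+\lambda y),
\]
where $c'\in(0,1]$ does not depend on $\lambda$. Both sides are entire in $\lambda$. On the disc of \eqref{eq:disc}, the right side has norm at most $7M$. Cauchy's estimates give
\[
\|W'u_h(y)\|\le7M(6D_0^2/\ell)^h=7M(2p^2)^{-h}.
\]

\emph{Step 3: the factorization.} For each $h$, choose points $y_{h,i}\in K$ such that the $u_h(y_{h,i})$ form a basis of maximal volume of the span of $u_h(K)$. There are at most $p^h$ of them. By Cramer's rule, $u_h(y)=\sum_ic_{h,i}(y)u_h(y_{h,i})$ with $|c_{h,i}|\le1$ on $K$. Define
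\[
\zeta_{h,i}(y)=e^{-\|y\|^2/2\ell}\,(2^{h+1}p^h)^{-1/2}\,c_{h,i}(y),
\]
and let $R$ send the basis vector of index $(h,i)$ to $(2^{h+1}p^h)^{1/2}u_h(y_{h,i})$. Then $U=R\zeta$ and $\|\zeta\|\le1$. Finally,
\[
\|R\|_\HS^2\le2e^{2p^2\rho^2/\ell}\le3,\qquad
\|W'R\|_\HS^2\le49M^2\sum_{h\ge0}2^{h+1}p^{2h}(2p^2)^{-2h}\le196M^2.\qedhere
\]
\end{proof}

Represent the $j$-th term of the sum in \eqref{eq:tele} as $T(a\otimes b)$, with
\[
a=U_{j-1}\otimes\zeta(Y),\qquad b=U_{\ell-j},\qquad T=W\Big(\big[(\Pi_{j-1}\otimes I-\Pi_j)(I\otimes R)\big]\otimes I\Big).
\]
Then $\|T\|_\HS^2\le3t^2$, and the first variance is at most $4tM$ by \eqref{eq:right}. For the second, fix $b$ and let $U'_i$ denote an independent copy of $U_i$. We use $\Pi_i\preceq rC_{U_i}$, followed by Lemma~\ref{lem:middle} and \eqref{eq:mid}:
\begin{align*}
\|T(\cdot\otimes b)\|_\HS^2
&\le2\|W(\Pi_{j-1}(\cdot)\otimes R(\cdot)\otimes b)\|_\HS^2+6\|W(\Pi_j(\cdot)\otimes b)\|_\HS^2\\
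&\le2r\,\E'\|W(U'_{j-1}\otimes R(\cdot)\otimes b)\|_\HS^2+6r\,\E'\|W(U'_j\otimes b)\|^2\\
&\le400\,rM^2=400\,tM .
\end{align*}
For the remaining term of \eqref{eq:tele}, take $T=W\Pi_\ell$, $a=U_\ell$ and $b=1$. As $\Pi_\ell$ commutes with $C_{U_\ell}$, we have $\E\|W\Pi_\ell U_\ell\|^2\le\E\|g(Y)\|^2\le M^2$. Also $\|W\Pi_\ell\|_\HS^2\le rM^2=tM$.

So each of the $\ell+1$ terms is $(400tM,t)$-bilinear. By Lemma~\ref{lem:rules}, (a) holds with $v=400(\ell+1)^2tM$ and $\Lambda=2\Gamma^2(\ell+1)t$.\qed

\subsubsection{Proof of (b)}

Now take $r=t^{2/3}$ and $\ell=\lceil\rho^2\Gamma^{1/q}\rceil$. Since $\Gamma\ge10$ and $q\ge2$, we have $\ell\le\Gamma^2$. Substitute $U_{\ell-j}=e_{\ell-j}+\Pi_{\ell-j}U_{\ell-j}$ in \eqref{eq:tele}:
\[
g(Y)=\sum_{j=1}^\ell W(a_j\otimes e_{\ell-j})+G',\qquad
G'=W\Pi_\ell U_\ell+\sum_{j=1}^\ell W(a_j\otimes\Pi_{\ell-j}U_{\ell-j}).
\]
Let $\Pi_<$ project the feature space of $U$ on the degrees $h<6q$. Its rank is at most $(p+1)^{6q}$. The quantity $\|(I-\Pi_<)U(Y)\|^2$ is the probability that a Poisson variable of mean $\|Y\|^2/\ell$ is at least $6q$. It is therefore at most $(\rho^2/\ell)^{6q}\le\Gamma^{-6}$.

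Let $E\subset\R^d$ be the sum, over $j\in\ints\ell$, of the ranges of
\[
W\Pi_\ell,\qquad W(\Pi_j\otimes\Pi_{\ell-j}),\qquad W(\Pi_{j-1}\otimes\Pi_<\otimes\Pi_{\ell-j}).
\]
By \eqref{eq:proj}, $\dim E\le3\ell(p+1)^{6q}r^2$. Moreover $\dist(G',E)\le\ell t\Gamma^{-3}\le\eta$. With $\Pi_E$ the projection on $E$, define
\[
G=\Pi_E\,g(Y)+\sum_{j=1}^\ell(I-\Pi_E)W(a_j\otimes e_{\ell-j}).
\]
Then $g(Y)-G=(I-\Pi_E)G'$ has norm at most $\eta$.

Represent the first term of $G$ by $T=2\Pi_E$, $a=g(Y)/2$ and $b=1$. Its variances and its squared Hilbert--Schmidt norm are at most $4\dim E$. Represent the other terms by $T=(I-\Pi_E)W$, $a=a_j$ and $b=e_{\ell-j}$. By \eqref{eq:right} and \eqref{eq:proj}, their variances are at most $4t^2/r$ and $t^2/r$. As $r^2=t^2/r=t^{4/3}$, every term is $(12\ell(p+1)^{6q}t^{4/3},t)$-bilinear. Lemma~\ref{lem:rules} gives (b).\qed

\subsubsection{Proof of (c)}

After changing $Y$ within $\Y$ on an event of probability at most $\eta$, we may assume that $Y$ is bounded. Write $g(y)=W(1,y)^{\otimes D}$ with $W$ symmetric. For $y_1,\dots,y_D\in\Y$, the form $\lambda\mapsto W(\sum_i\lambda_i(1,y_i))^{\otimes D}$ is bounded by $M$ on the simplex. The supremum on the simplex is a norm on the forms of degree $D$ in $D$ variables. Looking at the coefficient of $\lambda_1\cdots\lambda_D$, we thus get a constant $c_D\ge1$ with
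\begin{equation}\label{eq:polar}
\|W((1,y_1)\otimes\dots\otimes(1,y_D))\|\le c_DM .
\end{equation}

Let $p'\le p+1$ be the rank of $C_{(1,Y)}$. Choose linear coordinates on its range in which $(1,Y)$ becomes a vector $z\in\R^{p'}$ with $C_z=I/p'$, and express $W$ in these coordinates. For independent copies $z_1,\dots,z_i$ of $z$, \eqref{eq:polar} gives, for $0\le i\le D$,
\begin{equation}\label{eq:jets}
\E\|W(z^{\otimes(D-i)}\otimes\cdot)\|_\HS^2=p'^{\,i}\,\E\|W(z^{\otimes(D-i)}\otimes z_1\otimes\dots\otimes z_i)\|^2\le c_D^2M^2(p+1)^i .
\end{equation}

Since $\E\|z\|^2=1$, the event $\{\eta\|z\|^2\le1\}$ has probability at least $1-\eta$. Outside it, set $a=b=0$. On it, let $\hat z=(\sqrt\eta\,z,\sqrt{1-\eta\|z\|^2})$, which is a unit vector, and set
\[
a=b=\hat z^{\otimes\ell},\qquad \ell=H\lceil p^\kappa\rceil .
\]
Extend $W$ by zero in the new coordinate, and view its $j$-th output $W_j$ as a symmetric operator on $(\R^{p'+1})^{\otimes H}$. Let $\mathrm{Sym}$ be the symmetrizing projection on $(\R^{p'+1})^{\otimes\ell}$. Put
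\[
T_j=\eta^{-H}\,\mathrm{Sym}\,(W_j\otimes I)\,\mathrm{Sym},\qquad T(a\otimes b)=(\langle a,T_jb\rangle)_{j\le d}.
\]
On the event, $T(a\otimes b)=Wz^{\otimes D}=g(Y)$.

Both variances equal $\E\sum_j\|T_ja\|^2$. We have $T_ja=\eta^{-H}\mathrm{Sym}\,\psi_j$, with $\psi_j=(W_j\hat z^{\otimes H})\otimes\hat z^{\otimes(\ell-H)}$. Expand $\|\mathrm{Sym}\,\psi_j\|^2=\langle\psi_j,\mathrm{Sym}\,\psi_j\rangle$ as an average over permutations. A permutation that keeps exactly $i$ of the first $H$ slots among the first $H$ contributes $\|W_j(\hat z^{\otimes(D-i)}\otimes\cdot)\|^2$. The proportion $\pi_i$ of such permutations is at most $\binom Hi(H/\ell)^i\le(H^2/\ell)^i$. By \eqref{eq:jets},
\[
\E\sum_j\|T_ja\|^2\le\sum_{i=0}^H\pi_i\,\eta^{-i}\,\E\|W(z^{\otimes(D-i)}\otimes\cdot)\|_\HS^2
\le c_D^2M^2\sum_{i=0}^H\Big(\frac{2Hp^{1-\kappa}}\eta\Big)^i=:v .
\]
Finally, \eqref{eq:jets} with $i=D$ gives $\|T\|_\HS^2\le\eta^{-D}c_D^2M^2(p+1)^D(p+2)^{\ell-H}\le((p+2)/\eta)^{2\ell}\,v$.\qed

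\subsection{Analysis of the Algorithm}\label{app:algo}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Write $G_i=\langle a,T_ib\rangle$, and set
\[
u=\frac{(a,b)}{\sqrt2},\qquad S_i=\begin{pmatrix}0&T_i\\T_i^*&0\end{pmatrix},\qquad V=\sum_iS_i^2 .
\]
Then $G_i=\langle u,S_iu\rangle$, $\E\langle u,Vu\rangle\le v$ and $\Tr V\le2\Lambda v$.

One rescaling turns this average bound on $V$ into a uniform one. Let
\[
J=I+V/v,\qquad u'=\sqrt{\eta/2}\;J^{1/2}u,\qquad A_i=(2/\eta)\,J^{-1/2}S_iJ^{-1/2}.
\]
We still have $G_i=\langle u',A_iu'\rangle$. As $\E\|u'\|^2\le\eta$, the event $\|u'\|\le1$ has probability at least $1-\eta$. Since $J^{-1}\preceq I$, we get $\sum_iA_i^2\preceq4\eta^{-2}VJ^{-1}$. This operator has norm at most $4v/\eta^2$ and trace at most $8\Lambda v/\eta^2$. Khintchine's inequality yields
\[
\E\Tr\Big(\sum_i\gamma_iA_i\Big)^{2q}\le2\Lambda\,(8qv/\eta^2)^q=:\lambda^{2q},\qquad\text{and }2\lambda\le w .
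\]

Let $Z=\lambda^{-1}\sum_i\xi_iA_i$ and $F(\xi)=\lambda(1+\|Z^q\|_\HS^2)$. The squared norm of a Hilbert-valued polynomial is a sum of squares. So $F=\mathbf h^\top B\,\mathbf h$ for some $B\succeq0$, and $\Tr B=\E F(\gamma)\le2\lambda$. When $\|u'\|\le1$,
\[
\frac{F(\xi)-\langle G,\xi\rangle}\lambda=(1-\|u'\|^2)+\|Z^q(I-u'\otimes u')^{1/2}\|_\HS^2+\langle u',(I-Z+Z^{2q})u'\rangle .
\]
The univariate polynomial $1-z+z^{2q}$ is nonnegative, hence equal to $s_1^2+s_2^2$ for real polynomials $s_1,s_2$. The last term above is then $\|s_1(Z)u'\|^2+\|s_2(Z)u'\|^2$. All three terms are sums of squares in $\xi$, so $G\in\Cc_B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:algo}]
\emph{Running time.} Let $L(x)$ be the symmetric matrix whose nonzero entries are $x_i/2$, at the positions indexed by the Hermite polynomials $1$ and $\xi_i$. Then $x\in\Cc_B$ if and only if $B+Z-L(x)\succeq0$ for some $Z$ in the subspace $\{Z=Z^\top:\mathbf h^\top Z\,\mathbf h\equiv0\}$. Such a $Z$ has trace $0$, so the constraint bounds its norm by $O(w)$.

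Each program thus has a feasible set of polynomially bounded radius. This set contains a ball of inverse polynomial radius around $x=0$, $Z=0$, with $B=2I/N$ during training. The ellipsoid method returns a feasible $\eta$-optimal point in polynomial time \citep{gls}. For rational inner products, Gram--Schmidt is exact up to the normalizations. These can be computed so that each loss changes by $O(\eta)$, and the bit complexity is then polynomial too. The code length is the logarithm of the size of the grid.

\emph{Generalization.} All the sets lie in the range of $\Pi$. By Pythagoras' theorem, we may replace $X$ by $\Pi X$. Let $\|x\|\le1$. Since $0\in\Cc_B$, the projection of $x$ on $\Cc_B$ lies in the unit ball, and $\dist(x,\Cc_B)\le1$.

Let $B,B'\in\mathcal B$ with $\|B-B'\|_\op\le\eta/N$. Then $B'\succeq(1-\eta)B$, so $(1-\eta)\Cc_B\subset\Cc_{B'}$, and symmetrically. Hence $\dist(x,\Cc_B)^2$ and $\dist(x,\Cc_{B'})^2$ differ by at most $2\eta$. The set $\mathcal B$ has an $(\eta/N)$-net of size at most $(3N(w+1)/\eta)^{N^2}$. Hoeffding's inequality on this net shows that the expected largest gap, over $\mathcal B$, between empirical and true mean losses is $O(\eta)$. As $\Cc_B\subset\Cc_{B+I/N}$, we obtain
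\[
\E\,\dist(X,\Cc)^2\le\inf_{B\succeq0,\ \Tr B\le w}\E\,\dist(X,\Cc_B)^2+O(\eta).
\]

\emph{Decoding.} Let $\Delta=\sup_{x\in\Cc-\Cc}\big|\|\Omega x\|-\|x\|\big|$. By \eqref{eq:width} and matrix deviation, $\E\Delta=O(\eta)$. If $\Delta\le1$, then $\|\Omega\bar x\|\le2$, so $\|\Omega\bar x-c\|\le\eta$ and $\|\Omega\hat x-c\|\le2\eta$. It follows that $\|\hat x-\bar x\|\le3\eta+\Delta$. If $\Delta>1$, then $\|\hat x-\bar x\|\le2\Delta$. We conclude with $\|x-\hat x\|^2\le\|x-\bar x\|^2+4\|\hat x-\bar x\|$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:gauss} and~\ref{thm:poly}}\label{app:upper}

Let $\eta=\varepsilon/c_0$, for a large universal constant $c_0$. Choose $(g,\Y)$ and $f$ with risk at most $\risk^*+\eta$, and let $Y=f(X)$.

Lemma~\ref{lem:linear} applies to $G_0=g(Y)$ in the Gaussian case. It also applies in the polynomial case, with $t=M(p+1)^{D/2}$. Indeed, take $u=g(Y)/M$, and let $W$ be $M$ times the projection on the span of the coefficients of $g$. In both cases, on average over $\Pi$,
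\[
\E\|X-\Pi g(Y)\|^2\le\risk^*+3\eta .
\]

For each $\Pi$, the pair $(\Pi g,\Y)$ is in the same class as $(g,\Y)$. Let $G$ be the vector that Theorem~\ref{thm:structure} associates with it. We claim that
\[
\E\min\{1,\|X-G\|^2\}\le\E\|X-\Pi g(Y)\|^2+2\eta .
\]
This is immediate in case (c). In cases (a) and (b), it holds because $x\mapsto\min\{1,x^2\}$ is $2$-Lipschitz, and because $\|X-\Pi g(Y)\|>1$ whenever $\|\Pi g(Y)\|>2$.

Let $B$ be given by Proposition~\ref{prop:cert}. Since $0\in\Cc_B$,
\[
\dist(X,\Cc_B)^2\le\min\{1,\|X-G\|^2\}+\mathbf 1\{G\notin\Cc_B\}.
\]
Run the algorithm with $w$ as in \eqref{eq:w}, which depends on known parameters only. By Proposition~\ref{prop:algo}, its risk is at most $\risk^*+O(\eta)\le\risk^*+\varepsilon$, and
\[
m=O\big(q\,v\,\Lambda^{1/q}\,\eta^{-4}\log(w/\eta)\big).
\]
For Theorem~\ref{thm:gauss}, take $q=\lceil10/\delta\rceil$ and the better of (a) and (b). For Theorem~\ref{thm:poly}, use (c) with $q=\lceil2D\lceil p^\kappa\rceil/\delta\rceil$. Then $q=O_{D,\delta}(p^\kappa)$ and $\Lambda^{1/q}\le((p+2)/\eta)^{\delta/2}$. The stated code lengths and running times follow.\qed

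\subsection{Proofs of the Lower Bounds}\label{app:lower}

\subsubsection{Parity Sources}

Let $S_1,\dots,S_d\in\ints p^D$ be tuples. For $z\in\{\pm1\}^p$, let $z^S$ be the product of the coordinates listed in $S$. For $I\subset\ints d$, let $\partial I$ be the set of indices that occur an odd number of times in the tuples $(S_j)_{j\in I}$ taken together. Given signs $c\in\{\pm1\}^d$, a random seed $z$ and a random unit vector $\omega$, define
\begin{equation}\label{eq:source}
x_j=c_j\,z^{S_j}\chi_j,\qquad X=\Big(\sqrt{\tfrac{1-\eta}d}\;x,\ \sqrt\eta\;\omega\Big).
\end{equation}
The $\chi_j$ are independent signs, equal to $-1$ with probability $\eta$. The block $\omega$ will let a kernel encoder read the seed.

For every set $S$ of coordinates, the function $e^{-\|y\|^2/2}\prod_{i\in S}y_i$ has norm $1$ in the Gaussian RKHS, and these functions are orthogonal. Consider the decoder that vanishes on the block $\omega$ and has
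\[
g_j(y)=\sqrt{\tfrac{1-\eta}d}\;c_j\,e^{(1-\|y\|^2)/2}\prod_{i\in\partial\{j\}}\sqrt p\,y_i,\qquad \Y=[-p^{-1/2},p^{-1/2}]^p .
\]
It belongs to $\Gc(p,t,2)$ with $t^2=ep^D$. With the code $z/\sqrt p$, its risk is at most $5\eta$. Likewise, a linear map $L$ agrees on the unit sphere with a Gaussian layer of norm $\sqrt e\,\|L\|_\HS$.

\begin{proof}[Proof of Proposition~\ref{prop:kpca}]
The first claim follows from Lemma~\ref{lem:linear}, as the $(m+1)$-th eigenvalue of $C_X$ is at most $1/m$. For the second, let the $S_j$ list all the $D$-subsets of $\ints p$. Take $z$ uniform, $\chi=c=1$ and $\omega=z/\sqrt p$. The code is then linear in $X$, and the KAE has risk $\eta$. Since $C_x=I$, an $m$-dimensional subspace captures at most a fraction $m/d$ of the energy of the first block.
\end{proof}

We shall compare \eqref{eq:source} with the \emph{null law}, under which $x$ is uniform and independent of $\omega$. For uniform $x$ and a unit vector $u$, the variable $\langle x,u\rangle$ is $1$-sub-Gaussian, so $\E e^{\langle x,u\rangle^2/4}\le\sqrt2$. By Jensen's inequality, the maximum of $\langle x,u\rangle^2$ over $2^m$ unit vectors has mean at most $3(m+1)$. Apply this to the directions of the first blocks of the codewords. Every fixed pair of code length $m$ then satisfies
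\begin{equation}\label{eq:null}
\E_{\mathrm{null}}\min\{1,\|X-\mathrm{Dec}(\mathrm{Enc}(X))\|^2\}\ge(1-\eta)\Big(1-\frac{3(m+1)}d\Big).
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:hard}}

Let $\beta=(1-\alpha)/4$. Choose an integer $A>2C/\beta$, and then an integer $\nu>\max\{9C/\beta,\,6CA+4\}$. As $p\to\infty$, set
\[
D=A\nu,\qquad n=p^\nu,\qquad d=\lfloor p^{(1/2-\beta)D}\rfloor,\qquad t^2=ep^D .
\]
Both constructions below have $s=O(p^{(\nu+1)/2})$ and $d_0\le d+\nu pn$. Hence, for large $p$,
\begin{equation}\label{eq:budget}
m=O(p^{\alpha D/2+2C\nu})=o(d),\qquad \tau\le p^{3CD}.
\end{equation}
In both, $\omega$ encodes positions in a secret table by indicator vectors, a device taken from \citet{dv}. We write $\mathbf e_i$ for the canonical basis of $\R^n$.

\paragraph{Proof of (i).}
First, we choose the tuples so that
\begin{equation}\label{eq:expand}
|\partial I|\ge\beta D\qquad\text{whenever }1\le|I|\le\log^2p .
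\end{equation}
Draw them uniformly, and fix $I$ with $|I|=u$. If $|\partial I|<\beta D$, the $Du$ entries contain at least $(1-\beta)Du/2$ disjoint pairs of equal entries. There are at most $(Du)^{Du}$ partial matchings, so this has probability at most $(Du)^{Du}p^{-(1-\beta)Du/2}$. There are at most $d^u$ sets $I$, so \eqref{eq:expand} fails with probability at most $\sum_{1\le u\le\log^2p}\big((Du)^Dp^{-\beta D/2}\big)^u=o(1)$.

Let $i_1,\dots,i_p$ be independent and uniform in $\ints n$. Given tables $\sigma_l\in\{\pm1\}^n$, put
\[
\omega=p^{-1/2}(\mathbf e_{i_1},\dots,\mathbf e_{i_p}),\qquad z_l=\sigma_l(i_l).
\]
The code $z/\sqrt p$ is linear in $X$. So this is a 2-layer source, with $s^2=epn/\eta$.

Draw the secret $(c,\sigma)$ uniformly. For a query $\varphi$, let $\hat\varphi_\omega(I)$ be its Fourier--Walsh coefficients in $x$ at fixed $\omega$. Then
\[
\E\varphi-\E_{\mathrm{null}}\varphi=\sum_{I\ne\emptyset}(1-2\eta)^{|I|}\,c^I\,\E_\omega\big[\hat\varphi_\omega(I)\,z^{\partial I}\big].
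\]
Square this and average over $c$; the cross terms vanish. For two values $\omega,\omega'$, the mean over $\sigma$ of $z^{\partial I}(\omega)\,z^{\partial I}(\omega')$ is the indicator that $i_l=i'_l$ for all $l\in\partial I$. Therefore
\[
\E_\sigma\big(\E_\omega[\hat\varphi_\omega(I)\,z^{\partial I}]\big)^2\le n^{-|\partial I|}\,\E_\omega\hat\varphi_\omega(I)^2 .
\]
By Parseval's identity,
\begin{equation}\label{eq:sq}
\E_{c,\sigma}(\E\varphi-\E_{\mathrm{null}}\varphi)^2\le\Theta:=\max_{I\ne\emptyset}\,(1-2\eta)^{2|I|}\,n^{-|\partial I|}.
\end{equation}
By \eqref{eq:expand}, $\Theta\le p^{-\nu\beta D}$ for large $p$. With \eqref{eq:budget}, this gives $\tau^3\Theta=o(1)$.

Fix the learner's randomness, and consider the run in which every answer is the null expectation. Its queries and its output do not depend on the secret. By \eqref{eq:sq} and Chebyshev's inequality, all these answers are admissible, except with probability $\tau^3\Theta$ over the secret. Apply \eqref{eq:sq} once more, to the truncated loss of the output, and use \eqref{eq:null}. Averaged over the secret, the risk is at least
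\[
(1-\eta)\big(1-3(m+1)/d\big)-\sqrt\Theta-\tau^3\Theta=1-\eta-o(1).
\]
So some secret gives risk at least $1-2\eta$.

\paragraph{Proof of (ii).}
Take $c=1$. Draw the tuples $S_j$ and a table $\sigma\in\{\pm1\}^n$ uniformly, once and for all. To generate one observation, draw independent uniform indices $i_{l,b}\in\ints n$, for $l\le p$ and $b\le\nu$, and put
\[
\omega=(\nu p)^{-1/2}(\mathbf e_{i_{l,b}})_{l,b},\qquad \tilde z_l=\prod_{b=1}^\nu\sigma(i_{l,b}).
\]
The seed $z$ is obtained by flipping each $\tilde z_l$ independently with probability $\eta/D$.

The unit vector $u=(\nu p)^{-1/2}(\sigma(i_{l,b}))_{l,b}$ is linear in $X$. It is computed by a first layer of squared norm $e\nu pn/\eta$. The second layer
\[
u\mapsto\Big(p^{-1/2}\,e^{(1-\|u\|^2)/2}\prod_{b=1}^\nu\sqrt{\nu p}\,u_{l,b}\Big)_{l\le p}
\]
has squared norm $e(\nu p)^\nu$ and outputs $\tilde z/\sqrt p$. Since $\mathbb P(x_j\ne\tilde z^{S_j})\le2\eta$, the KAE has risk at most $9\eta$. So this is a 3-layer source.

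Now run the learner, stopped at time $\tau$, on $\tau$ training points. Record its loss on one test point, truncated at $1$. We change this experiment in two steps. In each, a distinguisher accepts with probability equal to the recorded value, up to a vanishing rounding error.

First, make all the seeds uniform and independent of the blocks $\omega$. The pairs $((i_{l,b})_b,z_l)$ of all the points form a noisy $\nu$-XOR instance on $n$ variables. By \eqref{eq:budget} and the choice of $\nu$, it has $p(\tau+1)\le n^{\nu/2-1}$ equations. The rest of the experiment can be simulated from this instance in time $\poly(n)$. By Assumption~\ref{hyp:xor}, the mean recorded value changes by $o(1)$.

Second, replace the block $x$ of the test point by uniform signs. The pairs $(S_j,x_j)$ of this point form a noisy $D$-XOR instance on $p$ variables, with $d\le p^{D/2-\beta D}$ equations. The training points can now be simulated from the tuples alone, in time $\poly(p)$. Again the mean changes by $o(1)$.

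In the last experiment, the test point follows the null law and is independent of the learnt pair. By \eqref{eq:null} and \eqref{eq:budget}, the mean recorded value is at least $1-\eta-o(1)$. The same then holds in the original experiment. So some choice of tuples and table gives risk at least $1-2\eta$.\qed

\subsubsection{Proof of Theorem~\ref{thm:hardpoly}}

Let $H=D/2$, $d=\lfloor p^{\kappa+(1-\kappa)H-\delta/2}\rfloor$ and $u_0=p^{\kappa+\delta/D}$. Draw the tuples uniformly. If $|I|=u$ and $\partial I=\emptyset$, the $Du$ entries admit a perfect matching into equal pairs. This has probability at most $(Du/p)^{Hu}$. The probability that it happens for some $I$ with $1\le|I|\le u_0$ is thus at most
\[
\sum_{1\le u\le u_0}\Big(\frac{ed}u\Big)^u\Big(\frac{Du}p\Big)^{Hu}\le\sum_{u\ge1}\big(eD^Hp^{-\delta/D}\big)^u=o(1).
\]
Fix tuples for which it does not happen.

Let $X=x/\sqrt d$, with $x$ as in \eqref{eq:source} and $z$ uniform. There is no block $\omega$. The decoder $g_j(y)=c_jy^{S_j}/\sqrt d$ on $[-1,1]^p$ belongs to $\Pc(p,D,1)$. Encoding by the best vertex of the cube has risk at most $4\eta$.

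Draw $c$ uniformly. Since $\E z^{\partial I}=\mathbf 1\{\partial I=\emptyset\}$, the computation leading to \eqref{eq:sq} now gives
\[
\Theta=\max_{I\ne\emptyset}\,(1-2\eta)^{2|I|}\,\mathbf 1\{\partial I=\emptyset\}\le(1-2\eta)^{2u_0}.
\]
For the cost $\tau=\exp(p^{\kappa+\delta/(2D)})$, we have $\tau^3\Theta=o(1)$. Moreover $m=o(d)$, and \eqref{eq:null} holds without the factor $1-\eta$. The argument that ends the proof of Theorem~\ref{thm:hard}(i) shows that the risk, averaged over $c$, is at least $1-o(1)$.\qed

\end{document}
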